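# Single Linkage Has Low Average Sensitivity on Every Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Agglomerative clustering is usually run on a sample, and its output is of little use if it depends on individual sample points. Average sensitivity measures this dependence by the expected change in the clustering when a random point is deleted. Li, He, Bai and Peng (2025) showed that single linkage has average sensitivity $\Omega(n)$ in the worst case. They nevertheless found it very stable in experiments, and attributed this to well-separated clusters. We prove that no cluster structure is needed. On $n$ independent points from any distribution on any metric space, the $k$-clustering of single linkage has expected average sensitivity $O(k\log^6 n)$. Averaged over sample sizes up to $n$, the bound improves to $O(\sqrt k\log^8 n)$, and the factor $\sqrt k$ is necessary. In contrast, complete linkage, average linkage and Ward's method can have average sensitivity $\Omega(n/\log^3 n)$ on independent Euclidean data, even for $k=2$. The upper bounds rest on a new theorem about site percolation on arbitrary graphs.

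## 1 Introduction

*Agglomerative clustering* builds a hierarchy by repeatedly merging the two closest clusters. Its four standard forms are single linkage, complete linkage, average linkage and Ward's method. An analyst typically runs one of them on a sample and cuts the hierarchy into $k$ clusters. If one missing observation can change these clusters substantially, conclusions drawn from them are unreliable.

*Average sensitivity* (Peng & Yoshida, 2020; Varma & Yoshida, 2021) quantifies this risk. Up to constants, it is the expected number of points that change cluster when a uniformly random point is deleted.

Li et al. (2025) asked whether hierarchical clustering algorithms have small average sensitivity, and their findings leave a puzzle. Single linkage is the one agglomerative method that they prove unstable: on nearly equidistant points on a line, its average sensitivity is $\Omega(n)$. Yet on real data it was the most stable method they tested, ahead of their own stabilized algorithm. To explain this, they proved a bound for datasets whose clusters are separated by more than twice their longest internal spanning-tree edges.

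This leaves open the question that matters to a user: *which linkage methods are stable when all we know is that the data were sampled?* Single linkage seems a poor candidate. Its clusters are percolation components, and percolation near criticality is very sensitive to single points. We show that it is nevertheless stable on every distribution, and that it is the only one of the four with this property.

### 1.1 Our Results

(1) We prove that unmodified single linkage has expected average sensitivity $O((k+\log^2 n)\log^4 n)$ on $n$ independent points from any distribution. On average over sample sizes up to $n$, the bound is $O(\sqrt k\log^8 n)$ (Theorem 3.1 and Corollary 3.2). There is no assumption on separation, density, dimension or aspect ratio. The bounds extend to random subsamples of an arbitrary dataset, so discarding a small random fraction of any input makes single linkage stable (Corollary 3.3).

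(2) We prove a theorem on site percolation in an arbitrary graph (Theorem 3.4). With high probability, if a random induced subgraph has at most $k$ components, then only $\tilde O(k)$ missing vertices touch two of them, and only $\tilde O(\sqrt k)$ touch any given pair. Here $\tilde O$ hides powers of the logarithm of the number of vertices.

(3) We show that complete linkage, average linkage and Ward's method each have expected average sensitivity $\Omega(n/\log^3 n)$ at $k=2$ on some Euclidean distribution (Theorem 4.1). This is nearly the largest possible value. For single linkage, neither the factor $\sqrt k$ nor logarithmic growth in $n$ can be removed (Lemmas 4.2 and 4.3).

**Comparison to Li et al. (2025).** Their bound for single linkage is $2(m-k)+1$ when the data consist of $m\ge k$ well-separated clusters. Ours replaces this hypothesis by sampling alone. In particular, their $\Omega(n)$ example becomes stable once a random 1% of its points is removed. They also give a randomized hierarchical $k$-median algorithm with sensitivity $O(k\ln n/\varepsilon)$. We make no claim about $k$-median cost, which single linkage does not optimize.

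Our logarithmic exponents are not optimized, and we leave open whether $\tilde O(\sqrt k)$ holds at every individual sample size. The distributions in Theorem 4.1 are high-dimensional and depend on the range of sample sizes. Our upper bounds cover such distributions too.

### 1.2 Other Related Work

**Stability of single linkage.** Carlsson & Mémoli (2010) proved that single linkage is stable in the Gromov–Hausdorff metric, unlike other standard linkages (see also Martínez-Pérez, 2013). This controls merge heights but not the $k$-clustering, which can change completely when heights barely move. Mazumder et al. (2026) give instance-dependent bounds under sparse edits of distances. Devijver et al. (2024) also find single linkage empirically the most stable linkage. Consistency results for single linkage and its variants (Hartigan, 1981; Chaudhuri & Dasgupta, 2010) assume a density on $\mathbb R^d$.

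**Average sensitivity of clustering.** Peng & Yoshida (2020) bound the sensitivity of spectral clustering in terms of eigenvalues. Yoshida & Ito (2022) and Hara et al. (2024) obtain stability from randomized choices within the algorithm. In Theorem 3.1 the algorithm is deterministic and the only randomness is in the sample.

**Connectivity under sampling.** Karger et al. (1995) bound the number of edges between components of an edge sample in terms of the number of *vertices*. We need a bound in terms of the number of *components*, and for vertex samples. Censor-Hillel et al. (2017) study vertex sampling in highly connected graphs. We use the standard continuous-time form of random contraction, applied to hypergraphs by Cen et al. (2024), who also treat large hyperedges separately. The exploration identity in Lemma 3.8 is due to Aizenman et al. (1987); see Hutchcroft (2020) for its martingale form.

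## 2 Preliminaries

**Single linkage.** A dataset $P$ is a finite indexed set with a symmetric dissimilarity. Points may coincide, and our upper bounds do not use the triangle inequality. Order the pairs of $P$ by dissimilarity, breaking ties lexicographically by index. Let $G_r$ be the graph on $P$ formed by the first $r$ pairs.

Single linkage on $S\subseteq P$ is Kruskal's algorithm with this order. Thus its $k$-clustering $\mathcal P_k(S)$ consists of the components of $G_r[S]$, for any $r$ that gives exactly $k$ components. If $|S|<k$, we take singletons and pad with empty clusters.

**Other linkages.** Complete and average linkage merge the two clusters with the smallest maximum and mean distance, respectively. Ward's method minimizes $\frac{|A||B|}{|A|+|B|}\|\mu_A-\mu_B\|^2$, where $\mu_A$ is the centroid of $A$.

**Average sensitivity.** Following Li et al. (2025), define

$$\Delta(\mathcal P,\mathcal Q)=\min_\pi\sum_{j=1}^k|P_j\triangle Q_{\pi(j)}|,\qquad \beta_k(S)=\frac1{|S|}\sum_{x\in S}\Delta\big(\mathcal P_k(S),\mathcal P_k(S-x)\big),$$

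where $\pi$ ranges over permutations and $\beta_k(\emptyset)=0$. The same definition applies to the other linkages. For a randomized algorithm, $\Delta$ is replaced by its minimum expectation over couplings of the two outputs.

**Samples.** A *$p$-sample* contains each point independently with probability $p$. We write $S_n$ for the first $n$ points in a uniformly random ordering of $P$. Given $S_{n+1}$, its last point is uniform, so

$$\mathbb E\,\beta_k(S_{n+1})=\mathbb E\,\Delta\big(\mathcal P_k(S_n),\mathcal P_k(S_{n+1})\big).\tag{1}$$

**Two inequalities.** We use the following known results.

- (Finner, 1992.) Let $F_1,\dots,F_m$ be nonnegative functions of independent variables, with each variable affecting at most $D$ functions. Then $\mathbb E\prod_iF_i^{1/D}\le\prod_i(\mathbb EF_i)^{1/D}$.
- (Freedman, 1975.) Suppose a martingale starts at $0$, has increments in $[-1,1]$, and has total conditional variance at most $V$. Then its final value exceeds $x$ in absolute value with probability at most $2\exp(-x^2/(2V+2x/3))$.

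All implicit constants are absolute.

## 3 Low Average Sensitivity of Single Linkage on Samples

**Theorem 3.1.** *Let $P$ be any dataset of $N\ge2$ points, and let $k\ge1$ and $\varepsilon\in(0,1)$. Single linkage satisfies:*

1. *$\mathbb E\,\beta_k(S_n)=O\big((k+\log^2n)\log^4n/\varepsilon\big)$ for every $n$ with $k<n\le(1-\varepsilon)N$.*
2. *$\frac1N\sum_{n=1}^N\mathbb E\,\beta_k(S_n)=O(\sqrt k\log^8N)$.*

**Corollary 3.2.** *Both bounds hold, with $\varepsilon=1/2$, when $S_n$ consists of $n$ independent points from any distribution on any metric space.*

*Proof.* Let $P$ consist of $N$ independent points, with $N=2n$ for part 1. A uniform $n$-subset of $P$, listed in index order, is an independent sample of size $n$. ∎

The theorem also stabilizes single linkage on worst-case inputs.

> **Algorithm 1: Thinned Single Linkage**
>
> **Input:** dataset $P$ and $\varepsilon\in(0,1)$.
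> 1. Draw $p$ uniformly from $[1-\varepsilon,1]$, and draw a $p$-sample $S\subseteq P$.
> 2. Return the single linkage hierarchy of $S$, leaving $P\setminus S$ unclustered.

**Corollary 3.3.** *On every dataset of $N\ge 2$ points and at every level $k$, Algorithm 1 has average sensitivity $O(\sqrt k\log^8N/\varepsilon)$.*

*Proof.* Using the same random choices on $P$ and $P-x$ bounds the average sensitivity by $\mathbb E\,\beta_k(S)$. Given $|S|=n$, the set $S$ is uniform. Also,

$$\Pr[|S|=n]\le\frac1\varepsilon\int_0^1\binom Nnp^n(1-p)^{N-n}\,dp=\frac1{\varepsilon(N+1)}.$$

Now apply Theorem 3.1(2). ∎

Our main tool is the next theorem. Let $G$ be a graph and $S$ a set of vertices. For $v\notin S$ and a family $\mathcal A$ of components of $G[S]$, let $d_{\mathcal A}(v)$ be the number of members of $\mathcal A$ adjacent to $v$. Call $v$ a *connector* if it is adjacent to at least two components. Throughout this section, $L=\lceil20\ln N\rceil$.

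**Theorem 3.4.** *Let $G$ be any graph on $N\ge2$ vertices, let $k\ge1$, and let $S$ be a $p$-sample with $1/2\le p<1$. With probability $1-O(N^{-10})$, either $G[S]$ has more than $k$ components or both of the following hold.*

1. *There are at most $H=O((k+L^2)L^4)$ connectors.*
2. *Every family $\mathcal A$ of components satisfies $\sum_{v\notin S}(d_{\mathcal A}(v)-1)_+\le R|\mathcal A|$, where $R=O(\sqrt k\,L^6)$.*

We deduce Theorem 3.1 in Sections 3.1 and 3.2, and prove Theorem 3.4 in Sections 3.3 and 3.4.

### 3.1 Proof of Theorem 3.1: Every Sample Size

Suppose $\max(k,N/2)\le n<N$. Call a set *regular* if it satisfies the conclusion of Theorem 3.4 for every graph $G_r$. An $(n/N)$-sample has size $n$ with probability at least $1/(N+1)$, and there are at most $N^2$ graphs. Hence $S_n$ is regular with probability $1-O(N^{-7})$.

Write $S=S_n$ and $S_{n+1}=S+v$. Let $r$ be the least index for which $G_r[S]$ has $k$ components. We distinguish three kinds of insertion.

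- **Connecting:** $v$ is a connector for $G_r[S]$.
- **Isolated:** $v$ is isolated in $G_r[S+v]$, and the next merge joins two old clusters. Then $\mathcal P_k(S+v)=\mathcal P_{k-1}(S)\cup\{\{v\}\}$.
- **Neutral:** $v$ is adjacent to exactly one component, or it is adjacent to none and the next merge absorbs it. Then the clustering of $S$ is unchanged and $\Delta=1$.

Given $S$, the point $v$ is uniform in $P\setminus S$. So a connecting insertion has probability at most $H/(N-n)+O(N^{-7})$. Given $S_{n+1}$, at most $k$ of its points are singleton clusters. So an isolated insertion has probability at most $k/(n+1)$. Since $\Delta\le2n+1$, equation (1) gives

$$\mathbb E\,\beta_k(S_{n+1})=O\Big(k+\frac{nH}{N-n}\Big).$$

Now let $k<n+1\le(1-\varepsilon)N$. If $N\le2n$, this bound applies with $N-n\ge\varepsilon n$. If $N>2n$, condition on the set $S_{2n}$ and apply the bound to that dataset. This proves part 1.

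### 3.2 Proof of Theorem 3.1: The Square-Root Bound

An insertion may merge some clusters and split others. We first charge splits to merges, and then bound the merges.

If a partition $\mathcal P$ refines $\mathcal Q$, put

$$\operatorname{mv}(\mathcal P,\mathcal Q)=\sum_{Z\in\mathcal Q}\Big(|Z|-\max_{X\in\mathcal P,\,X\subseteq Z}|X|\Big).$$

For the insertion above, define a partition $\mathcal Q$ of $S$ as follows. In the connecting case, merge the clusters of $\mathcal P_k(S)$ adjacent to $v$. In the isolated case, take $\mathcal P_{k-1}(S)$. In the neutral case, take $\mathcal P_k(S)$.

Let $\mathcal P'$ be the restriction of $\mathcal P_k(S+v)$ to $S$. Both $\mathcal P_k(S)$ and $\mathcal P'$ refine $\mathcal Q$. For $\mathcal P'$ in the connecting case, this holds because $G_r[S+v]$ has fewer than $k$ components. Set

$$A_n=\operatorname{mv}(\mathcal P_k(S),\mathcal Q),\qquad B_n=\operatorname{mv}(\mathcal P',\mathcal Q).$$

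Matching the largest old part with the largest new part inside each $Z\in\mathcal Q$ shows that

$$\Delta\big(\mathcal P_k(S_n),\mathcal P_k(S_{n+1})\big)\le1+2A_n+2B_n.\tag2$$

In the next two lemmas, sums over $n$ run over $\max(k,N/2)\le n<N$.

**Lemma 3.5 (Splits).** *$\sum_nB_n\le(N+\sum_nA_n)\log_2N$.*

*Proof.* For a partition $\mathcal P$ of $n$ points, let $\Phi(\mathcal P)=\log_2\big(n!/\prod_{X\in\mathcal P}|X|!\big)$.

A multinomial coefficient with total $z$ and largest part $x$ lies between $2^{z-x}$ and $z^{z-x}$. For the lower bound, add the other parts to the largest one at a time and use $\binom{s+t}{t}\ge2^t$ for $s\ge t$. Therefore, whenever $\mathcal P$ refines $\mathcal Q$,

$$\operatorname{mv}(\mathcal P,\mathcal Q)\le\Phi(\mathcal P)-\Phi(\mathcal Q)\le\operatorname{mv}(\mathcal P,\mathcal Q)\log_2N.$$

Adding a point to a partition does not decrease $\Phi$. Hence

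$$\Phi(\mathcal P_k(S_{n+1}))\ge\Phi(\mathcal P')\ge\Phi(\mathcal P_k(S_n))-A_n\log_2N+B_n.$$

Sum over $n$ and use $0\le\Phi\le N\log_2N$. ∎

**Lemma 3.6 (Merges).** *$\sum_n\mathbb EA_n=O(N\sqrt k\,L^7)$.*

*Proof.* Neutral insertions have $A_n=0$.

**Connecting insertions.** Let $S$ be regular, with clusters $X_1,\dots,X_k$ in nonincreasing order of size. Let $c_j$ count the points outside $S$ that are adjacent in $G_r$ to $X_j$ and to an earlier cluster. The sum of $A_n$ over all connectors $v$ equals $\sum_jc_j|X_j|$.

Theorem 3.4(2), applied to $\{X_1,\dots,X_i\}$, gives $\sum_{j\le i}c_j\le Ri$ for every $i$. Summation by parts yields $\sum_jc_j|X_j|\le R\sum_j|X_j|=Rn$. Thus connecting insertions contribute at most

$$\sum_n\Big(\frac{Rn}{N-n}+O(N^{-6})\Big)=O(RNL).$$

**Isolated insertions.** For any set $S$, let $w_r(S)$ be the size of the smaller of the two components of $G_{r-1}[S]$ joined by the $r$-th pair. Set $w_r(S)=0$ if this pair does not join two components. A point's component at least doubles whenever it is the smaller one, so $\sum_rw_r(S)\le N\log_2N$.

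Let $K_r(S)$ and $I_r(S)$ count the components and the isolated vertices of $G_r[S]$, and define

$$g(S)=\sum_rw_r(S)\,I_r(S)\,\mathbf 1[K_r(S)=k].$$

In an isolated insertion, $A_n$ is the size of the smaller side of the merge that creates $\mathcal P_k(S_{n+1})$, and $v$ is a singleton cluster of this partition. So these insertions contribute at most $\mathbb E\,g(S_{n+1})/(n+1)$ to $\mathbb EA_n$.

We first bound $\mathbb E\,g(S)$ for a $p$-sample $S$ with $1/2\le p<1$. A vertex of degree above $L$ in $G_r$ is isolated with probability at most $2^{-L}$. Over all $r$, such vertices contribute at most $N^42^{-L}\le1$.

Fix $r$, and color the other vertices properly with $L+1$ colors. For a color class $U$, condition on $S\setminus U$. This determines the set $U_0\subseteq U$ of vertices with no neighbor in $S$. Condition also on $S\cap(U\setminus U_0)$.

Now $w_r(S)$ is fixed. The number of isolated vertices in $U$ is $Z\sim\operatorname{Bin}(|U_0|,p)$, and $K_r(S)$ is $Z$ plus a nonnegative constant. Thus $K_r(S)=k$ forces $Z=j$ for one value $j\le k$. For $1\le j\le|U_0|$,

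$$j\Pr[Z=j]=O\Big(\frac{j}{\sqrt{|U_0|(1-p)}}\Big)=O\Big(\sqrt{\frac k{1-p}}\Big).$$

Summing over colors and over $r$ gives $\mathbb E\,g(S)=O\big(NL^2\sqrt{k/(1-p)}\big)$.

For $m\ge N/2$ we have $\int_{1/2}^1\binom Nmp^m(1-p)^{N-m}dp\ge\frac1{2(N+1)}$. Integrating the last bound over $p$ therefore gives $\sum_{m\ge N/2}\mathbb E\,g(S_m)=O(N^2L^2\sqrt k)$. Isolated insertions thus contribute $O(NL^2\sqrt k)$ in total. ∎

By (1), (2) and the two lemmas, the insertions with $n\ge\max(k,N/2)$ contribute $O(N\sqrt k\,L^8)$ to $\sum_n\mathbb E\,\beta_k(S_{n+1})$. Apply the same bound to the dataset $S_{\lceil N/2\rceil}$, and repeat. The resulting sum is geometric. Samples of size at most $k$ have $\beta_k\le1$. This proves part 2. ∎

### 3.3 Proof of Theorem 3.4: Hypergraphs of Small Rank

Consider a hypergraph with at most $N$ nodes and finitely many hyperedges, each nonempty and of size at most $D=100L$. Each hyperedge *opens* at an independent exponential time of rate one. Let $K(t)$ be the number of components formed by the hyperedges open at time $t$.

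Let $\kappa_f(t)$ be the number of components meeting a hyperedge $f$, and call $f$ *crossing* if $\kappa_f(t)\ge2$. Crossing hyperedges are not yet open. Put $Y(t)=\sum_f(\kappa_f(t)-1)$. Fix $T\ge1/2$, and set

$$b=2(k+LD),\qquad\delta=\frac1{2e^2L^2}.$$

The first lemma says that the number of components cannot collapse just before time $T$. If components ever merge too slowly, many of them survive until $T$. If they never merge too slowly, few are left at time $T-\delta$.

**Lemma 3.7.** *$\Pr[K(T)\le k\text{ and }K(T-\delta)>e^2b]\le2e^{-L}$.*

*Proof.* Let $\sigma$ be the first time $t\le T-\delta$ at which

$$K(t)\exp\big(-2(T-t)Y(t)/K(t)\big)\ge b,$$

with $\sigma=\infty$ if there is no such time.

**Case 1: $\sigma<\infty$.** Condition on the history up to $\sigma$. For a current component $C$, let $\deg C$ count the crossing hyperedges that meet it. Let $I_C$ indicate that none of them opens by time $T$. Then $K(T)\ge\sum_CI_C$. Since $\sum_C\deg C\le2Y(\sigma)$, convexity gives

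$$\sum_C\mathbb EI_C=\sum_Ce^{-(T-\sigma)\deg C}\ge b.$$

Each opening time affects at most $D$ of the indicators. By Finner's inequality and $\mathbb Ee^{-I_C}\le e^{-\mathbb EI_C/2}$,

$$\mathbb E\exp\Big(-\frac1D\sum_CI_C\Big)\le e^{-b/(2D)}.$$

So the conditional probability that $K(T)\le k$ is at most $e^{(k-b/2)/D}=e^{-L}$.

**Case 2: $\sigma=\infty$.** We bound the probability of this case together with $K(T-\delta)>e^2b$. Put $J(t)=\ln(K(t)/(eb))$. Let $\tau$ be the minimum of $\sigma$, $T-\delta$, and the first time at which $J\le1$. For $t<\tau$ we have

$$J>1,\qquad\frac YK>\frac{J+1}{2(T-t)}.$$

Opening $f$ decreases $J$ by at least $x_f=(\kappa_f-1)/K$, and $Lx_f\le LD/b\le1$. By $e^{-y}\le1-y+y^2/2$, the new value of $J_+^L$ is at most

$$J^Le^{-Lx_f/J}\le J^L\Big(1-\frac{Lx_f}J\Big(1-\frac1{2J}\Big)\Big).$$

Crossing hyperedges open at rate one, and $\sum_fx_f=Y/K$. Hence the drift of $J_+^L$ is at most

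$$-\frac{LJ^L}{2(T-t)}\Big(1+\frac1J\Big)\Big(1-\frac1{2J}\Big)\le-\frac{LJ^L}{2(T-t)}.$$

It follows that $J_+(t)^L(T-t)^{-L/2}$, stopped at $\tau$, is a nonnegative supermartingale. Its initial value is at most $L^LT^{-L/2}$.

If $\sigma=\infty$ and $K(T-\delta)>e^2b$, then $\tau=T-\delta$ and the final value is at least $\delta^{-L/2}$. By Markov's inequality, this has probability at most $(L\sqrt{\delta/T})^L\le e^{-L}$. ∎

For a family $\mathcal A$ of components at time $T$, let $d_{\mathcal A}(f)$ count the members of $\mathcal A$ that meet $f$.

**Lemma 3.8.** *With probability $1-O(Ne^{-L})$, either $K(T)>k$ or both of the following hold at time $T$.*

1. *At most $64b/\delta=O((k+L^2)L^2)$ hyperedges are crossing.*
2. *Every family $\mathcal A$ of components satisfies $\sum_f(d_{\mathcal A}(f)-1)_+=O(|\mathcal A|\sqrt k\,L^4)$.*

*Proof.* By Lemma 3.7, it suffices to condition on a history up to time $T-\delta$ with $K(T-\delta)<8b$.

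The number of crossing hyperedges never increases, and opening one of them decreases $K$. Suppose more than $64b/\delta$ remain at time $T-\delta/2$. Then merges occurred at rate above $64b/\delta$ for a duration $\delta/2$, yet fewer than $8b$ took place. This has probability at most $\Pr[\operatorname{Poisson}(32b)<8b]\le e^{-L}$, which proves part 1.

Now condition on a history up to $T-\delta/2$ in which the set $F$ of crossing hyperedges has size at most $64b/\delta$. The indicators $\omega_f$ that $f\in F$ opens by time $T$ are independent, with mean $q=1-e^{-\delta/2}\in[\delta/4,\delta/2]$.

For a nonempty set $A$ of current components, let $F(A)$ consist of those $f\in F$ that meet a final component containing a member of $A$. Define

$$h(A)=\sum_{f\in F(A)}(q-\omega_f).$$

A search started from $A$ examines exactly the hyperedges of $F(A)$, one at a time. Thus $h(A)$ is the final value of a martingale with total conditional variance at most $q|F|\le32b$. Since $L\le b$, Freedman's inequality gives

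$$\Pr\big[|h(A)|>10|A|\sqrt{Lb}\big]\le2e^{-L|A|}.$$

There are at most $N^j$ sets $A$ of size $j$. So with probability $1-O(Ne^{-L})$, none of these events occurs.

Given $\mathcal A$, form $A$ by choosing one current component inside each member. An open hyperedge meets only one final component, so

$$q\sum_f(d_{\mathcal A}(f)-1)_+=\sum_{C\in A}h(\{C\})-h(A)\le20|\mathcal A|\sqrt{Lb}.$$

Dividing by $q$ proves part 2. ∎

### 3.4 Proof of Theorem 3.4: Arbitrary Graphs

We would like to treat each missing vertex as a hyperedge on the components it touches. There are two obstacles. A vertex may touch many components, and two adjacent vertices may jointly connect components that neither connects alone. After a small preliminary sample, both are rare.

Let $F$ be a graph and $Q$ a set of its vertices. For $w\notin Q$, let $\kappa(w)$ count the components of $F[Q]$ adjacent to $w$. Two adjacent vertices outside $Q$ *conflict* if no component of $F[Q]$ is adjacent to both. Let $c(w)$ count the vertices that conflict with $w$.

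**Lemma 3.9.** *Let $F$ have $M$ vertices, and let $0<\eta\le1$. There is $t\in[\eta/2,\eta]$ such that a $(1-e^{-t})$-sample $Q$ satisfies $\mathbb E\sum_{w\notin Q}(\kappa(w)+c(w))\le6M/\eta$.*

*Proof.* The expected number of components of $F[Q]$ is zero at $t=0$ and is nonnegative. Its derivative in $t$ is $\mathbb E\sum_{w\notin Q}(1-\kappa(w))$. Therefore

$$\int_0^\eta\mathbb E\sum_{w\notin Q}\kappa(w)\,dt\le M\eta,$$

and the integrand is at most $2M$ for some $t\in[\eta/2,\eta]$.

Suppose $u$ conflicts with $w$, and let $C$ be the component of $u$ in $F[Q+u]$. Then $u$ is the only neighbor of $w$ in $C$. So the map $(Q,u,w)\mapsto(Q+u,C,w)$ is injective. The probability of the outcome $Q$ is that of $Q+u$ divided by $e^t-1$, and $e^t-1\ge\eta/2$. Hence

$$\mathbb E\sum_{w\notin Q}c(w)\le\frac2\eta\,\mathbb E\sum_{w\notin Q}\kappa(w)\le\frac{4M}\eta.\qquad∎$$

*Proof of Theorem 3.4.* Give each vertex $v$ an independent exponential clock $\tau_v$ of rate one. Realize $S$ as $\{v:\tau_v\le T^*\}$, where $T^*=-\ln(1-p)\ge\ln2$.

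**Partition into classes.** We construct sets $W_0\supseteq\dots\supseteq W_L$ and times $t_0<\dots<t_L$, starting from $W_0=V(G)$ and $t_0=0$. Let $\mathcal F_i$ record the construction up to $W_i$ and $t_i$, together with all clocks outside $W_i$. We maintain the following invariant: given $\mathcal F_i$, the variables $\tau_w-t_i$ for $w\in W_i$ are independent exponentials of rate one.

Round $i$, for $0\le i<L$, has four steps.

1. Form a graph $F_i$ on $W_i$. Two vertices are adjacent if $G$ has a path between them whose interior, possibly empty, lies in $S\setminus W_i$. This graph is determined by $\mathcal F_i$.
2. Obtain $t$ from Lemma 3.9 for $F_i$ and $\eta=1/(6L)$. Set $t_{i+1}=t_i+t$, and reveal $Q_i=\{w\in W_i:\tau_w\le t_{i+1}\}$.
3. Let $W_{i+1}$ consist of those $w\in W_i\setminus Q_i$ with $\kappa(w)+c(w)>D$.
4. Each remaining vertex of $W_i\setminus Q_i$ has at most $D$ conflicts. Partition these vertices greedily into $D+1$ *classes* with no conflict inside a class.

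Steps 3 and 4 depend only on $\mathcal F_i$ and $Q_i$, so memorylessness preserves the invariant. Since $t_L\le1/6$, we have $Q_i\subseteq S$ and $T^*-t_i\ge1/2$ throughout.

By Lemma 3.9,

$$\mathbb E\big[|W_{i+1}|\mid\mathcal F_i\big]\le36L|W_i|/D\le|W_i|/e.$$

So $W_L$ is empty with probability at least $1-Ne^{-L}$. In that case, every vertex outside $S$ belongs to one of the $L(D+1)=O(L^2)$ classes.

**Each class is a hypergraph.** Fix a class $U$ from round $i$. Condition on $\mathcal F_i$, on $Q_i$, and on all clocks outside $U$. Take as nodes the components of $F_i[(S\cap W_i)\setminus U]$. For $w\in U$, let $f_w$ be the set of nodes adjacent to $w$ in $F_i$.

We have $|f_w|\le\kappa(w)+c(w)\le D$. Indeed, consider a neighbor of $w$ in $(S\cap W_i)\setminus U$. Either it conflicts with $w$, or it lies in the same node as one of the $\kappa(w)$ components of $F_i[Q_i]$ adjacent to $w$.

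If $w,w'\in U$ are adjacent, they do not conflict, so $f_w\cap f_{w'}\ne\emptyset$. Edges inside $U$ therefore create no connections beyond those made by the hyperedges. In particular, a vertex with $f_w=\emptyset$ has no neighbor in $(S\cap W_i)\cup U$, and we discard it.

Let $f_w$ open at time $\tau_w-t_{i+1}$, and put $T=T^*-t_{i+1}$. The hypergraph components at time $T$ correspond to the components of $F_i[S\cap W_i]$, apart from discarded isolated vertices. These in turn are the nonempty intersections of $W_i$ with components of $G[S]$. So the hypergraph has no more components than $G[S]$.

Suppose $w\in U\setminus S$ is adjacent in $G$ to a component $X$ of $G[S]$ that meets $W_i$. Follow a path from $w$ through $X$ until it first reaches $X\cap W_i$. This shows that $w$ is adjacent to $X\cap W_i$ in $F_i$. Hence $f_w$ meets the corresponding hypergraph component.

Lemma 3.8 applies to this hypergraph. By a union bound, its conclusion holds for all classes with probability $1-O(L^2Ne^{-L})$.

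**Components that avoid $W_i$.** Call a component of $G[S]$ *sealed in round $i$* if it is disjoint from $W_i$. It is then a component of $G[S\setminus W_i]$, and none of its neighbors in $W_i$ lies in $S$.

Given $\mathcal F_i$, there are at most $N$ candidates. A candidate with more than $2L$ neighbors in $W_i$ is sealed with probability at most $e^{-L}$. So with probability at least $1-LNe^{-L}$, in every round $i$ each sealed component has at most $2L$ neighbors in $W_i$.

**Summation.** All the events above hold together with probability $1-O(N^{-10})$. Assume they do, and that $G[S]$ has at most $k$ components.

A connector in a class of round $i$ either has a crossing hyperedge or is adjacent to a component sealed in round $i$. The number of connectors is therefore at most

$$O(L^2)\cdot O((k+L^2)L^2)+2L^2k.$$

Similarly, $(d_{\mathcal A}(w)-1)_+$ is at most the corresponding quantity for $f_w$, plus the number of sealed members of $\mathcal A$ adjacent to $w$. Summing over $w\notin S$ gives at most

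$$O(L^2)\cdot O(|\mathcal A|\sqrt k\,L^4)+2L^2|\mathcal A|.\qquad∎$$

## 4 Lower Bounds on Independent Samples

We first show that the other three linkages admit no analogue of Corollary 3.2. The proof is in Appendix A.

**Theorem 4.1.** *Fix complete linkage, average linkage or Ward's method. For every sufficiently large $N$, there is a distribution on a Euclidean space with the following property. For all $n\in[N/2,N]$, the method satisfies $\mathbb E\,\beta_2=\Omega(n/\log^3n)$ on $n$ independent points.*

The next two lemmas show that our bounds for single linkage are tight up to logarithmic factors, in part 2 for general $k$ and in part 1 for $k=2$.

**Lemma 4.2.** *For large $N$ and $2\le k\le N/\ln^2N$, there is a distribution on a finite metric space for which single linkage has $\mathbb E\,\beta_k=\Omega(\sqrt k)$ at every sample size $n\in[N/2,N]$.*

*Proof.* Take atoms $X,Y$ of mass $1/4$ each. For $1\le i<k$, take atoms $o_i,w_i$ of mass $1/N$ each, and atoms $z_i$ sharing the remaining mass equally. Set $d(X,w_i)=d(w_i,z_i)=1$ and $d(X,Y)=3/2$. All other distances between distinct atoms are $2$.

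With probability $1-o(1)$, every $z_i$ is sampled and $X,Y$ each receive at least $n/5$ points. Call this event $E$. Let $Z$ be the number of sampled atoms $o_i$ minus the number of sampled atoms $w_i$. On $E$, the graph of distances at most $1$ has $k+1+Z$ components. Thus $X$ and $Y$ share a cluster at level $k$ when $Z=0$, and are separated when $Z=-1$.

If $Z=0$, deleting the only point at some $o_i$ therefore causes $\Delta\ge n/5$. If $Z=-1$, so does deleting the only point at some $w_i$.

Condition on the sample up to interchanging $o_i$ and $w_i$ within each pair. This determines $E$ and the number $m$ of pairs containing exactly one sample point. The variable $Z$ is now a sum of fewer than $k$ independent signs, so $Z\in\{0,-1\}$ with probability $\Omega(k^{-1/2})$. Given this, each of the $m$ points is of the required type with probability at least $1/2$. Since $\mathbb E[m\mathbf 1_E]=\Omega(k)$, the lemma follows. ∎

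**Lemma 4.3.** *On $n$ uniform points in $[0,1]$, single linkage has $\mathbb E\,\beta_2=\Omega(\log n)$.*

*Proof.* The 2-clustering cuts the largest gap between consecutive points. The two largest gaps both have length $(1+o(1))\ln n/n$ in probability (see Holst, 1980). By exchangeability, their positions $i,j$ form a uniform ordered pair, independent of their lengths. So with constant probability the largest has $i\in[0.2n,0.4n]$ and the second has $j\in[0.6n,0.8n]$.

A new point then lands in the middle third of the largest gap with probability $\Omega(\log n/n)$. This moves the cut to the second gap, so $\Delta=\Omega(n)$. Now apply (1). ∎

## References

Aizenman, M., Kesten, H., and Newman, C. M. Uniqueness of the infinite cluster and continuity of connectivity functions for short and long range percolation. *Comm. Math. Phys.*, 111, 1987.

Bateni, M., Dhulipala, L., Gowda, K. N., Hershkowitz, D. E., Jayaram, R., and Łącki, J. It's hard to HAC with average linkage! *ICALP*, 2024.

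Carlsson, G. and Mémoli, F. Characterization, stability and convergence of hierarchical clustering methods. *JMLR*, 11, 2010.

Cen, R., Li, J., and Panigrahi, D. Hypergraph unreliability in quasi-polynomial time. *STOC*, 2024. arXiv:2403.18781.

Censor-Hillel, K., Ghaffari, M., Giakkoupis, G., Haeupler, B., and Kuhn, F. Tight bounds on vertex connectivity under sampling. *ACM Trans. Algorithms*, 13, 2017.

Chaudhuri, K. and Dasgupta, S. Rates of convergence for the cluster tree. *NIPS*, 2010.

Devijver, E., Molinier, R., and Gallopin, M. Stable network inference in high-dimensional graphical model using single-linkage. arXiv:2406.09865, 2024.

Finner, H. A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.*, 20, 1992.

Freedman, D. A. On tail probabilities for martingales. *Ann. Probab.*, 3, 1975.

Greenlaw, R. and Kantabutra, S. On the parallel complexity of hierarchical clustering and CC-complete problems. *Complexity*, 14, 2008.

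Hara, S., Takeuchi, K., and Yoshida, Y. Average sensitivity of hierarchical clustering. 2024.

Hartigan, J. A. Consistency of single linkage for high-density clusters. *JASA*, 76, 1981.

Holst, L. On the lengths of the pieces of a stick broken at random. *J. Appl. Probab.*, 17, 1980.

Hutchcroft, T. Locality of the critical probability for transitive graphs of exponential growth. *Ann. Probab.*, 48, 2020. arXiv:1808.08940.

Karger, D. R., Klein, P. N., and Tarjan, R. E. A randomized linear-time algorithm to find minimum spanning trees. *J. ACM*, 42, 1995.

Li, S., He, W., Bai, R., and Peng, P. Average sensitivity of hierarchical $k$-median clustering. *ICML*, 2025. arXiv:2507.10296.

Martínez-Pérez, A. Gromov–Hausdorff stability of linkage-based hierarchical clustering methods. arXiv:1311.5068, 2013.

Mazumder, A., Roy, A., and Rathore, P. On Hamming–Lipschitz type stability of the subdominant (minmax) ultrametric: theory and simple proofs. arXiv:2608.04014, 2026.

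Peng, P. and Yoshida, Y. Average sensitivity of spectral clustering. *KDD*, 2020.

Varma, N. and Yoshida, Y. Average sensitivity of graph algorithms. *SODA*, 2021.

Yoshida, Y. and Ito, S. Average sensitivity of Euclidean $k$-clustering. *NeurIPS*, 2022.

## Appendix A: Proof of Theorem 4.1

We make each linkage simulate a greedy matching that computes the parity of many random bits. Related simulations appear in parallel hardness results for agglomerative clustering (Greenlaw & Kantabutra, 2008; Bateni et al., 2024).

### A.1 A Parity Graph

Greedy matching scans the edges by increasing rank and takes each edge whose endpoints are both unmatched. A *gate* has inputs $a,a'$, auxiliary vertices $c,c'$ and output $b$. Its edges form a 5-cycle and are ranked in the order

$$aa',\quad ac,\quad cc',\quad a'b,\quad c'b.$$

The four possible cases are as follows.

| Inputs already matched | Edges taken | Output $b$ |
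|---|---|---|
| neither | $aa',\ cc'$ | unmatched |
| only $a$ | $cc',\ a'b$ | matched |
| only $a'$ | $ac,\ c'b$ | matched |
| both | $cc'$ | unmatched |

So a gate computes exclusive or.

For a large constant $C$, choose $j$ such that $M=N2^{-j}\in[C\ln^3N,2C\ln^3N]$. Build a complete binary tree of gates on $2^{j-3}=\Theta(N/M)$ input vertices, which we call *leaves*. Gates at the same height are disjoint and use the same five ranks. These ranks are positive and increase with height.

From the final output $b_0$, attach a path $b_0,b_1,\dots,b_j,X,Y,Z$ whose edges have successively higher ranks. The graph has girth $5$, maximum degree $4$, and largest rank $h=O(\log N)$. Greedy matching pairs $Y$ with either $X$ or $Z$. Changing the initial status of any one leaf reverses this choice.

Give $X,Y,Z$ weight $1$, give $b_i$ weight $2^{i-j-1}$, and give every other vertex weight $2^{-j-1}$. Each vertex $v$ will be an atom with mass proportional to its weight $w_v$. The total weight is at most $4.5$, including after the modifications below.

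Let $m_v$ be the number of sample points at $v$, and let $\rho=c_0/h$ for a small constant $c_0$. For $C$ large enough, Chernoff bounds give the following with probability $1-O(N^{-2})$, both for the sample and after any one deletion. Every atom of weight at least $2^{-j-1}$ has $m_v$ within a factor $1\pm\rho$ of its mean. In particular, $X,Y,Z$ each hold at least $n/5$ points. We work on this event.

Put $\gamma=10^{-3}$. For an edge $uv$ of rank $i$, put $\gamma_{uv}=\gamma(1-\xi i/h)$, with $\xi$ chosen below. We will use a symmetric matrix $\Gamma$ with unit diagonal, $\Gamma_{XZ}=-1/4$, entries in $(0,1.1\gamma]$ on edges, and zeros elsewhere. It is diagonally dominant, so it is the Gram matrix of unit vectors $y_v$.

Each linkage first merges coincident points. We will verify two further properties.

- **(a)** It then carries out the greedy matching.
- **(b)** It keeps $X$ and $Z$ apart until two clusters remain.

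Together they imply that a deletion which changes the status of one leaf causes $\Delta\ge n/5$. It therefore suffices to find, in expectation, $\Omega(1)$ such points per leaf.

### A.2 Complete and Average Linkage

Change the weight of each leaf to $1/N$. An unsampled leaf acts as if it were already matched. Take $\xi=N^{-3}$ and $\Gamma_{uv}=\gamma_{uv}$ on edges, and place atom $v$ at $y_v$.

Edge lengths increase with rank and lie in an interval of length $O(N^{-3})$. Nonadjacent atoms are at distance at least $\sqrt2$, which exceeds every edge length by a constant.

The graph has no triangles, so between a matched pair and any other cluster there is a nonadjacent pair of atoms. That pair accounts for at least an $N^{-2}$ fraction of the pairs of points. Hence the mean distance between the two clusters exceeds every edge length, and so does the maximum distance. This proves (a).

The mean distance between the clusters of $X$ and $Z$ is at least

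$$\tfrac1{25}\sqrt{2.5}+\tfrac{24}{25}\sqrt{2-2\gamma}>\sqrt2.$$

Every other pair of clusters has maximum distance at most $\sqrt2$. This proves (b).

Each leaf receives exactly one point with constant probability, and deleting that point changes its status. This proves the theorem for these two linkages.

### A.3 Ward's Method

Keep the original leaf weights. To each leaf $\ell$ attach a new path $\ell,q,\ell'$ whose two edges have rank $0$. Adjacent weights differ by a factor of at most $2$. Take $\xi=1/10$, set

$$\Gamma_{uv}=\gamma_{uv}\frac{w_u+w_v}{2\sqrt{w_uw_v}}$$

on edges, and place atom $v$ at $y_v/\sqrt{w_v}$.

Let $A,B$ be disjoint unions of atoms, holding $m_A$ and $m_B$ points. Define the unit vector $z$ by

$$z_v=\sqrt{\frac{m_Am_Bm_v}{m_A+m_B}}\Big(\frac{\mathbf 1[v\in A]}{m_A}-\frac{\mathbf 1[v\in B]}{m_B}\Big).$$

The cost of merging $A$ and $B$ is $\|\sum_vz_v\sqrt{m_v/w_v}\,y_v\|^2$. After division by $n/\sum_vw_v$, it equals $z^\top\Gamma z+O(\rho)$, because $\|\Gamma\|\le2$. The product $z_uz_v$ is positive for atoms on the same side. For atoms on opposite sides it equals $-\sqrt{m_um_v}/(m_A+m_B)$.

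Thus two adjacent atoms have normalized cost $1-\gamma_{uv}+O(\rho)$. For small $c_0$ these costs are ordered by rank, and all are at most $1-0.9\gamma+O(\rho)$. Two nonadjacent atoms cost at least $1-O(\rho)$.

Now suppose one of $A,B$ is a matched pair and the other is an atom or a matched pair. Since the girth is $5$, at most one edge $uv$ joins them, and only this edge can contribute negatively to $z^\top\Gamma z$. One of its endpoints has a partner of weight at least $(w_u+w_v)/6$. Writing $w_A,w_B$ for the total weights, the cost is at least

$$1-\gamma\,\frac{w_u+w_v}{w_A+w_B}-O(\rho)\ge1-\tfrac67\gamma-O(\rho).$$

Since $6/7<0.9$, this proves (a).

The edge entries of $\Gamma$ form a matrix of norm at most $5\gamma$. So merging the clusters of $X$ and $Z$ costs at least $1+\frac1{10}-5\gamma-O(\rho)$, whereas any other merge costs at most $1+5\gamma+O(\rho)$. This proves (b).

Finally, the edges $\ell q$ and $q\ell'$ have equal length, so $q$ merges with whichever of $\ell,\ell'$ has fewer points. Increase each $\Gamma_{\ell q}$ by a sufficiently small amount. Then $q$ merges with $\ell$ exactly when $m_\ell\le m_{\ell'}$.

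Given $m_\ell+m_{\ell'}=\Theta(M)$, the difference $m_\ell-m_{\ell'}$ lies in $\{0,1\}$ with probability $\Omega(M^{-1/2})$. If it is $0$, deleting any point at $\ell'$ changes the status of $\ell$. If it is $1$, deleting any point at $\ell$ does. Each leaf thus supplies $\Omega(\sqrt M)$ such points in expectation, which completes the proof. ∎
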